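# GRAD-DIV STABILIZATION CAN LOWER THE VISCOSITY-UNIFORM ORDER OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study grad-div stabilized finite elements for the generalized Stokes equations with no-slip boundary conditions, for a fixed force in $H^1$ and arbitrary viscosity $\nu\in(0,1]$. For a fixed positive stabilization parameter and LBB stable elements with velocity degree $k$, on quasi-uniform meshes of a convex polygon or polyhedron, we prove convergence of order $k/(2k+2)$ uniformly in $\nu$. We then construct meshes of the unit square and cube on which this order is exact. It is $1/4$ for the P1isoP2/P0 pair and $1/3$ for the lowest order Taylor–Hood pairs on quadrilaterals and tetrahedra. The lower bounds hold for every force whose inviscid solution has nonzero mean slip, in a given direction, along one wall. On the same meshes the unstabilized Taylor–Hood velocities converge uniformly in $L^2$ with the higher order $1/2$.

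## 1. INTRODUCTION

This paper asks how accurate grad-div stabilization is when the force is fixed and the viscosity is small. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polygon or polyhedron. Let $X=H_0^1(\Omega)^d$, and let $M$ consist of the $L^2$ functions with mean zero. Given $f\in H^1(\Omega)^d$, we seek $(u,p)\in X\times M$ with

$$
\begin{aligned}
\nu(\nabla u,\nabla v)+(u,v)+\xi(\operatorname{div}u,\operatorname{div}v)+(\operatorname{div}v,p)&=(f,v)&&\text{for } v\in X,\\
(\operatorname{div}u,q)&=0&&\text{for } q\in M.
\end{aligned}\tag{1.1}
$$

Here $\nu\in(0,1]$. The parameter $\xi\ge0$ affects only the Galerkin solution $(u_h,p_h)$.

Olshanskii and Reusken [12] show that a fixed $\xi>0$ makes (1.1) well-posed uniformly in $\nu$, and they recommend a parameter of order one. For $\xi=1$ and the P1isoP2/P0 pair they obtain [12, (4.15)]

$$
\nu^{1/2}\|\nabla(u-u_h)\|+\|\operatorname{div}(u-u_h)\|+\|u-u_h\|+\|p-p_h\|\le Ch(\|u\|_2+\|p\|_1).\tag{1.2}
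$$

In [17] uniform stability is extended to discontinuous coefficients. In [5] error bounds with viscosity-independent constants are proved for the Navier–Stokes equations. In [9] the best $\xi$ is related to the approximation properties of the pointwise divergence-free subspace, which also govern locking in elasticity [2]. In [7] it is shown that exactly divergence-free elements can be overconstrained at a polygonal approximation of a curved wall.

Bounds such as (1.2) contain higher norms of the solution. For fixed $f$ these are in general unbounded as $\nu\downarrow0$, because the limit velocity $u^0$ slips along the wall. In [11, 15] specially designed nonconforming elements are shown to converge in this situation with order $1/2$, uniformly in $\nu$. A recent mixed method for the same regime is given in [8]. Order $1/2$ is the natural limit, since a no-slip finite element function needs one layer of cells to reach the slip velocity. We know of no sharp result of this kind for grad-div stabilization.

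We show that the stabilized method can fall short of order $1/2$. For velocities of degree $k$, the relevant length is

$$
\delta=\delta(h,\xi):=\min\Big\{1,\ \max\big\{h,\ (\xi h^{2k})^{1/(2k+2)}\big\}\Big\}.\tag{1.3}
$$

On quasi-uniform meshes we bound the error by $C\delta^{1/2}\|f\|_1$, plus a term that matters only for low order pressures and small $\xi$. The main result is a matching lower bound on three explicit mesh families. It holds for every $f$ such that $u_1^0$ has nonzero mean on the bottom wall. For such $f$ and these meshes we find the following.

- For P1isoP2/P0 and fixed $\xi>0$, the quantity $\sup_\nu\|u-u_h\|$ has exact order $h^{1/4}$. In the norm on the left of (1.2), no function in the velocity space achieves a higher order.
- For Taylor–Hood $Q_2/Q_1$ in two dimensions and $P_2/P_1$ in three, the same quantity has exact order $\delta^{1/2}$ for all $\xi\ge0$. This is $h^{1/2}$ without stabilization and $h^{1/3}$ for fixed $\xi>0$.
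- Let $\xi>0$ be fixed and let $f$ be smooth and supported in an interior ball. For small $\nu$, the velocity and pressure errors in that ball are at least $c\,h^{k/(k+1)}$.

The mechanism can be described informally. Let $g(z)$ be the mean tangential velocity at distance $z$ from the wall. On our meshes the divergence controls the differences of order $k+1$ of $g$, all the way down to the wall. The grad-div term therefore acts like a hyperviscosity $\xi h^{2k}\int|g^{(k+1)}|^2$, whose boundary layer has width $(\xi h^{2k})^{1/(2k+2)}$.

In §2 we collect notation and an inequality for sequences. Section 3 treats the continuous problem and §4 the upper bound. The meshes are constructed in §5, and the lower bounds are proved in §6.

## 2. PRELIMINARIES

We write $\|\cdot\|$ and $\|\cdot\|_j$ for the norms of $L^2(\Omega)$ and $H^j(\Omega)$. Let $a(u,v)$ be the sum of the first three terms in (1.1), and put

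$$
\|v\|_\nu^2:=\nu\|\nabla v\|^2+\|v\|^2,\qquad \|v\|_X^2:=a(v,v).
$$

Positive constants $c,C$ are independent of $h$ and $\nu$. They are also independent of $\xi$, unless $\xi$ is declared fixed. The symbol $\simeq$ denotes a two-sided bound with such constants.

The limit solution $(u^0,p^0)$ is given by the Helmholtz decomposition

$$
f=u^0-\nabla p^0,\qquad \operatorname{div}u^0=0,\qquad u^0\cdot n|_{\partial\Omega}=0,\qquad p^0\in M.
$$

We use two known consequences of convexity. First [6, 1],

$$
\|u^0\|_1+\|p^0\|_2\le C\|f\|_1.\tag{2.1}
$$

Second [10, 3], the solution $(w,r)\in X\times M$ of $-\Delta w-\nabla r=g$, $\operatorname{div}w=0$ satisfies

$$
\|w\|_2+\|r\|_1\le C\|g\|.\tag{2.2}
$$

Let $S$ denote the shift of sequences, $(Sg)_j=g_{j+1}$.

**Lemma 2.1.** *Let $k,L\ge1$ be integers and $J=(k+1)L$. Every real sequence satisfies*

$$
g_0^2\le C_k\Big(L^{-1}\sum_{j=0}^Jg_j^2+L^{2k+1}\sum_{j=0}^J\big|((S-1)^{k+1}g)_j\big|^2\Big).
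$$

*Proof.* For $1\le n\le L$ we have $(S^n-1)^{k+1}=(1+S+\dots+S^{n-1})^{k+1}(S-1)^{k+1}$. The coefficients of the first factor are at most $n^k$. Hence

$$
|g_0|\le 2^{k+1}\sum_{i=1}^{k+1}|g_{in}|+L^k\sum_{j=0}^J\big|((S-1)^{k+1}g)_j\big|.
$$

Square, use the Cauchy–Schwarz inequality, and average over $n$. □

## 3. THE CONTINUOUS PROBLEM

We need smooth divergence-free approximations of $u$ with bounds independent of $\nu$. The argument adapts the variational difference quotient technique of Savaré [13].

**Lemma 3.1.** *Let $\nu\in[0,1]$, where $u=u^0$ if $\nu=0$. For each $t\in(0,1]$ there is a divergence-free $w_t\in C_0^\infty(\Omega)^d$ with*

$$
\|u-w_t\|_\nu\le Ct^{1/2}\|f\|_1,\qquad \|\partial^\beta w_t\|_\nu\le C_\beta\, t^{1/2-|\beta|}\|f\|_1\quad(|\beta|\ge1).
$$

*Proof.* Extend $u$ by zero. The extension is divergence-free in $\mathbb R^d$. Fix a closed ball $B\subset\Omega$, and for $y\in B$ put $u_y(x)=u(x+t(x-y))$. This field is divergence-free and, by convexity, compactly supported in $\Omega$. Since $d\ge2$, we have $\|u_y\|_\nu\le\|u\|_\nu$. Testing the equation with $u$ and with $u_y$ gives

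$$
\|u-u_y\|_\nu^2=\|u\|_\nu^2+\|u_y\|_\nu^2-2(f,u_y)\le2(f,u-u_y)=2(f-f_y,u),
$$

where $f_y(x)=(1+t)^{-d}f\big((x+ty)/(1+t)\big)$. Now $\|f-f_y\|\le Ct\|f\|_1$ and $\|u\|\le\|f\|$. Therefore

$$
\|u-u_y\|_\nu\le Ct^{1/2}\|f\|_1.\tag{3.1}
$$

Take a smooth $\rho$ supported in $B$ with integral one, and set

$$
w_t(x)=\int\rho(y)u_y(x)\,dy=t^{-d}\int\rho\Big(\frac{(1+t)x-\zeta}{t}\Big)u(\zeta)\,d\zeta.
$$

For $|\beta|\ge1$ the function $\partial^\beta\rho$ has integral zero, so

$$
\partial^\beta w_t=(1+t^{-1})^{|\beta|}\int\partial^\beta\rho(y)\,(u_y-u)\,dy.
$$

Both bounds now follow from (3.1). □

Estimates of the next type are known [11, 15]. Lemma 3.1 gives a short proof.

**Lemma 3.2.** *For $\nu\in(0,1]$,*

$$
\|u-u^0\|+\nu\|u\|_2+\|p-p^0\|_1\le C\nu^{1/4}\|f\|_1.
$$

*Proof.* The field $u$ minimizes $\nu\|\nabla v\|^2+\|v-u^0\|^2$ over the divergence-free $v\in X$. Comparison with the approximation $w_t$ of $u^0$, for $t=\nu^{1/2}$, bounds $\|u-u^0\|$. Then apply (2.2) to $-\Delta(\nu u)-\nabla(p-p^0)=u^0-u$. □

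## 4. UNIFORM FINITE ELEMENT ERROR BOUNDS

Let $X_h\subset X$ and $M_h\subset M$, $0<h\le1$, be LBB stable pairs that satisfy the inverse inequality $\|\nabla v_h\|\le Ch^{-1}\|v_h\|$. We assume that, for some $k\ge1$ and $l\in\{1,2\}$ and all sufficiently regular $v\in X$ and $q\in M$,

$$
\begin{aligned}
\inf_{v_h\in X_h}\|\nabla(v-v_h)\|&\le Ch^j\|v\|_{j+1}&&(1\le j\le k),\\
\inf_{q_h\in M_h}\|q-q_h\|&\le Ch^j\|q\|_j&&(1\le j\le l).
\end{aligned}
$$

On shape regular quasi-uniform meshes, P1isoP2/P0 has $k=l=1$ and the lowest order Taylor–Hood pairs have $k=l=2$. We write

$$
V_h=\{v_h\in X_h:(\operatorname{div}v_h,q_h)=0\text{ for all }q_h\in M_h\}.
$$

**Theorem 4.1.** *Under these assumptions, for all $\nu\in(0,1]$ and $\xi\ge0$,*

$$
\|u-u_h\|_X\le C\Big(\delta^{1/2}+\frac{h^l}{h+\xi^{1/2}}\Big)\|f\|_1,\tag{4.1}
$$

$$
\|p-p_h\|\le C\big((1+\xi)^{1/2}\|u-u_h\|_X+h\|f\|_1\big).\tag{4.2}
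$$

*Proof.* For $v_h\in V_h$ and $q_h\in M_h$ we have $a(u-u_h,v_h)=-(\operatorname{div}v_h,p-q_h)$. The inverse inequality gives $(h+\nu^{1/2}+\xi^{1/2})\|\operatorname{div}v_h\|\le C\|v_h\|_X$. By (2.1) and Lemma 3.2,

$$
\inf_{q_h\in M_h}\|p-q_h\|\le C(h^l+h\nu^{1/4})\|f\|_1.\tag{4.3}
$$

Taking $v_h=z_h-u_h$, we obtain for every $z_h\in V_h$

$$
\|u-u_h\|_X\le2\|u-z_h\|_X+C\,\frac{h^l+h\nu^{1/4}}{h+\nu^{1/2}+\xi^{1/2}}\,\|f\|_1.\tag{4.4}
$$

Here $h\nu^{1/4}/(h+\nu^{1/2})\le h^{1/2}\le\delta^{1/2}$. It remains to choose $z_h$.

If $\delta=1$, take $z_h=0$ and use $\|u\|_X\le\|f\|$. Otherwise $\xi h^{2k}\le\delta^{2k+2}$. Let $w=w_\delta$ be given by Lemma 3.1, and let $z_h$ be its projection onto $V_h$ in the product $(\nabla\cdot,\nabla\cdot)$. This is the Galerkin velocity for a standard Stokes problem with solution $(w,0)$. The LBB condition and the usual duality argument based on (2.2) give

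$$
\|w-z_h\|+h\|\nabla(w-z_h)\|\le Ch^{k+1}\|w\|_{k+1}.
$$

Lemma 3.1 and the Friedrichs inequality yield

$$
\|w\|_{k+1}\le C\delta^{-k-1/2}\|f\|_1,\qquad \nu^{1/2}\|w\|_{k+1}\le C\delta^{1/2-k}\|f\|_1.
$$

Thus

$$
\|w-z_h\|_X\le C\Big(h^k\delta^{1/2-k}+(h^{k+1}+\xi^{1/2}h^k)\delta^{-k-1/2}\Big)\|f\|_1\le C\delta^{1/2}\|f\|_1.
$$

Since $\|u-w\|_X=\|u-w\|_\nu\le C\delta^{1/2}\|f\|_1$, this proves (4.1).

The bound (4.2) follows from the LBB condition, (4.3), and $\|v_h\|_X\le C(1+\xi)^{1/2}\|\nabla v_h\|$. □

**Corollary 1.** *Under the same assumptions, the following holds uniformly in $\nu\in(0,1]$.*

- *For fixed $\xi>0$, the left-hand side of (1.2) is at most $Ch^{k/(2k+2)}\|f\|_1$.*
- *For $l=2$ and $0\le\xi\le h^2$, we have $\|u-u_h\|_X\le Ch^{1/2}\|f\|_1$.*

## 5. THREE FAMILIES OF MESHES

From now on $\Omega=(0,1)^d$ and $h=1/N$, with $N\ge4$ even. Coordinates are $(x,z)$ or $(x,y,z)$. We specify a mesh of the column $K=[0,1]^{d-1}\times[0,N]$. The mesh of $\Omega$ is obtained by scaling it by $h$ and reflecting repeatedly across the vertical sides.

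**(E1) P1isoP2/P0, $d=2$, $k=l=1$.** Divide $K$ into triangles by the zigzag line through
$$(0,0),\ (1,\tfrac12),\ (0,1),\ (1,\tfrac32),\ \dots,\ (0,N).$$
Pressures are constant on these triangles. Velocities are continuous and piecewise linear on the refinement obtained by joining edge midpoints. Apart from its top and bottom rows, the mesh of $\Omega$ is a uniform three-direction mesh.

**(E2) $Q_2/Q_1$, $d=2$, $k=l=2$.** Divide $K$ into quadrilaterals by the segments from $(0,j)$ to $(1,j+\frac12)$, $1\le j\le N-1$. Use the usual bilinearly mapped Taylor–Hood spaces.

**(E3) $P_2/P_1$, $d=3$, $k=l=2$.** We place the vertices on a helix, a known way to obtain many tetrahedra per vertex [4]. For $-3\le n\le4N+3$ let $P_n=(x_n,y_n,z_n)$, where

$$
(x_n,y_n)=(0,0),\ (1,0),\ (1,1),\ (0,1)\quad\text{for } n=0,1,2,3\bmod4,
$$

and $z_n=\frac14\min\{\max\{n,0\},4N\}$. The tetrahedra are

$$
\begin{aligned}
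T_n&=[P_n,P_{n+1},P_{n+2},P_{n+3}],&&-2\le n\le4N-1,\\
E_n&=[P_n,P_{n+1},P_{n+3},P_{n+4}],&&-3\le n\le4N-1.
\end{aligned}
$$

To see that they triangulate $K$, stack them in the order $E_{-3},T_{-2},E_{-2},T_{-1},\dots$. At each stage the upper surface is a graph over the unit square, made of two triangles. Adding $T_n$ replaces its diagonal $P_nP_{n+2}$ by the higher diagonal $P_{n+1}P_{n+3}$. Adding $E_n$ raises the corner $P_n$ to $P_{n+4}$. Finally, we split $E_{-3}$ and $E_{4N-1}$ at their barycenters.

Each family has finitely many element shapes, so it is shape regular and quasi-uniform.

**Lemma 5.1.** *The three families are LBB stable.*

*Proof.* For (E1) this is classical (see [12]), and for (E2) it is proved in [14]. In (E3) some tetrahedra have no interior vertex, so we give an argument.

Since $N$ is even, an edge in $K$ is mapped to interior edges of $\Omega$ unless it lies in one of the planes $x=0$, $y=0$, $z=0$, $z=N$. Call the remaining edges good. The edges on the line $x=y=1$ are good, and every vertex is joined to this line by at most two good edges. For $P_{-3}$ and $P_{4N+3}$ the path passes through an added barycenter. Hence the endpoints of any edge are joined by a bounded number of interior edges. It follows that

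$$
\|\nabla q_h\|^2\le Ch\Sigma,\qquad \Sigma:=\sum_{PP'\text{ interior}}|q_h(P')-q_h(P)|^2.
$$

With the hat functions $\lambda_P$, put

$$
v_h=\sum_{PP'\text{ interior}}(q_h(P')-q_h(P))\,(P'-P)\,\lambda_P\lambda_{P'}\in X_h.
$$

Then $(v_h,\nabla q_h)\ge ch^3\Sigma$ and $\|\nabla v_h\|^2\le Ch^3\Sigma$. This is the inf-sup condition with the pressure norm $h\|\nabla q_h\|$. It implies the LBB condition by Verfürth's argument [16]. □

Let $Y$ be the space of continuous finite element velocity fields on $K$ that satisfy

$$
v_2=\dots=v_d=0\ \text{ on } x\in\{0,1\},\qquad v_2=0\ \text{ on } y\in\{0,1\}\ \text{ if } d=3.\tag{5.1}
$$

We write $v_1(0,z)$ for the values of $v_1$ on the vertical edge through the origin. The next lemma is the central step.

**Lemma 5.2.** *In each of (E1)–(E3) there are constants $C$ and $R\ge k+1$, independent of $N$, with the following property. For $v\in Y$ and $g_j=v_1(0,j)$,*

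$$
\big|((S-1)^{k+1}g)_j\big|\le C\|\operatorname{div}v\|_{L^2(K\cap\{|z-j|<R\})},\qquad0\le j\le N-R.\tag{5.2}
$$

*Proof.* For a sequence $\sigma$ depending linearly on $v$, write $\sigma\equiv0$ if, for some fixed $C$ and $R$,

$$
|\sigma_i|\le C\|\operatorname{div}v\|_{L^2(K\cap\{|z-i/2|<R\})}\qquad\text{for }0\le i/2\le N-R.
$$

This relation is preserved by linear combinations and by $S$. Point values of $\operatorname{div}v$ on elements near height $i/2$ satisfy such a bound. The top of the column plays no role, because $R$ may be enlarged. Put $\phi_i=v_1(0,i/2)$. In cases (E1) and (E3) we show that $(S^2-1)^{k+1}\phi\equiv0$, which implies (5.2).

*Case (E1).* Let $\psi_i=v_1(1,i/2)$ and $(m_i,n_i)=v(\frac12,\frac i2+\frac14)$. On the fine triangles the divergence takes the values

$$
2m_i-\phi_i-\phi_{i+1}\quad(i\ge0),\qquad \psi_i+\psi_{i+1}-2m_i\quad(i\ge1),
$$

and, for $i\ge1$,

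$$
m_{i-1}+m_i-2\phi_i+2(n_i-n_{i-1}),\qquad 2\psi_i-m_{i-1}-m_i+2(n_i-n_{i-1}).
$$

Therefore

$$
2m\equiv(1+S)\phi,\qquad 2Sm\equiv(1+S)S\psi,\qquad(1+S)m\equiv S(\phi+\psi).
$$

Applying $1+S$ to the third relation gives $(1+S)^2m\equiv4Sm$, that is, $(S-1)^2m\equiv0$. The first relation now yields $(S^2-1)^2\phi\equiv0$.

*Case (E2).* We claim that if $\operatorname{div}v=0$ on a cell, then $v_1$ is a quadratic polynomial in $z$ alone on that cell.

Parametrize the cell by $z=A(x)+\zeta B(x)$, $0\le x,\zeta\le1$, with $A,B$ affine and $B>0$. Subtract from $v_1$ the quadratic $v_1(0,z)$. This does not change the divergence, and leaves

$$
v_1=c_2(x)\zeta^2+c_1(x)\zeta+c_0(x),
$$

where the $c_i$ are quadratics vanishing at $0$. The coefficient of $\zeta^2$ in $B\operatorname{div}v$ is $Bc_2'-2B'c_2$. Hence $c_2/B^2$ is constant, so $c_2=0$ and $v_1=(c_1/B)(z-A)+c_0$.

By (5.1), $\partial_xv_1=-\partial_zv_2=0$ on both vertical sides. Thus $(c_1/B)'$ vanishes at $0$ and at $1$. The first condition gives $c_1=\gamma x^2$, and the second gives $\gamma(B(0)+B(1))=0$. So $c_1=0$. Then $c_0'(0)=c_0'(1)=0$, so $c_0=0$. This proves the claim.

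Adjacent cells share an edge that is not horizontal. Hence, if $\operatorname{div}v=0$ on three consecutive cells, $v_1$ is the same quadratic in $z$ on all three, and the corresponding third difference of $g$ vanishes. On a finite-dimensional space, a functional that vanishes on the kernel of $\operatorname{div}$ is bounded by a multiple of $\|\operatorname{div}v\|$. Up to translation there are only finitely many triples of cells, so (5.2) follows.

*Case (E3). Step 1: relations at a vertex.* Multiply $z$ and $v_3$ by $4$. The divergence is unchanged, and now $z_n=n$ for $0\le n\le4N$. On each tetrahedron write $v=\sum_{n,m}V_{nm}\lambda_n\lambda_m$, with barycentric coordinates $\lambda_n$ and $V_{nm}=V_{mn}$. By continuity, $V_{nm}$ does not depend on the tetrahedron. On each tetrahedron containing $P_n$,

$$
\operatorname{div}v(P_n)=2\sum_{m\ne n}(V_{nm}-V_{nn})\cdot\nabla\lambda_m.
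$$

At $P_n$ use the local coordinates $(|x-x_n|,\,|y-y_n|,\,(-1)^n(z-n))$, and call $P_{n+(-1)^nj}$ the neighbor $j$. If the index of this neighbor is nonnegative, its local position is $(x_j,y_j,j)$. Define

$$
(a_j,b_j,c_j)=D_n\big(V_{n,\,n+(-1)^nj}-V_{nn}\big),
$$

where $D_n$ is diagonal with entries $(1,1,1)$, $(1,-1,1)$, $(1,1,-1)$, $(1,-1,-1)$ for $n=0,1,2,3\bmod4$. Up to a common sign, these are the components in the local coordinates. By (5.1), $b_j=0$ unless $j=\pm2$, and $c_j=0$ unless $j\in\{\pm2,1,-3\}$.

The table lists the tetrahedra at $P_n$. A row applies whenever all vertices of the tetrahedron have nonnegative index.

| Neighbors | Their barycentric coordinates | Nonzero multiple of $\operatorname{div}v(P_n)$ |
|---|---|---|
| $1,3,4$ | $x,\ y,\ \frac{z-x-3y}4$ | $4a_1-a_4$ |
| $-4,-3,-1$ | $-\frac{3x+y+z}4,\ x,\ y$ | $4a_{-3}-3a_{-4}$ |
| $-1,2,3$ | $\frac{3y-x-z}4,\ x,\ \frac{y+z-3x}4$ | $4a_2-3a_3-a_{-1}$ |
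| $-1,1,2$ | $\frac{x+y-z}2,\ \frac{3x-y-z}2,\ \frac{y+z-x}2$ | $a_{-1}+3a_1-c_1-a_2+b_2+c_2$ |
| $1,2,3$ | $\frac{x-3y+z}2,\ \frac{x+3y-z}2,\ \frac{z-x-y}2$ | $a_1+c_1+a_2+3b_2-c_2-a_3$ |
| $-3,-2,1$ | $\frac{x-3y-z}4,\ y,\ \frac{3x-y+z}4$ | $a_{-3}-c_{-3}+4b_{-2}+3a_1+c_1$ |
| $-3,-2,-1$ | $-\frac{x+y+z}2,\ \frac{3x+y+z}2,\ \frac{y-3x-z}2$ | $-a_{-3}-c_{-3}+3a_{-2}+b_{-2}+c_{-2}-3a_{-1}$ |
| $-2,-1,1$ | $\frac{x-y-z}2,\ \frac{3y+z-x}2,\ \frac{x+y+z}2$ | $a_{-2}-b_{-2}-c_{-2}-a_{-1}+a_1+c_1$ |

Modulo these values of the divergence, rows 3–5 give the left column below and rows 6–8 give the right column:

$$
\begin{aligned}
4a_2&\equiv3a_3+a_{-1},&4a_{-2}&\equiv4a_{-1}+a_{-3}-a_1+c_{-3}-c_1,\\
2(a_2-b_2)&\equiv2a_1+a_{-1}+a_3,&2(a_{-2}-b_{-2})&\equiv a_1+2a_{-1}+a_{-3},\\
a_2-b_2+c_2&\equiv a_3-a_1+c_1,\quad&a_{-2}-b_{-2}-c_{-2}&\equiv a_{-1}-a_1-c_1.
\end{aligned}\tag{5.3}
$$

The edge $P_nP_{n+2}$ belongs to $T_n$, $T_{n-1}$ and $E_{n-1}$. So for $n\ge1$ the left column holds at the end where this edge leads to neighbor $2$, and the right column holds at the other end.

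*Step 2: the wall.* The last line of (5.3) also holds for the edge $P_0P_2$. At $P_2$ it is row 8, which uses only $T_0$. At $P_0$ the neighbor $-1$ is located at $(0,1,0)$, so rows 3 and 4 become

$$
3a_2-2a_3-a_{-1},\qquad a_{-1}+2a_1-c_1-a_2+c_2.
$$

Twice their sum, minus row 5, equals $3(a_2-b_2+c_2-a_3+a_1-c_1)$, as required.

*Step 3: relations along edges.* The pressure does not occur in this proof, so we reuse its letter. Let $\phi_i,\psi_i,p_i,q_i,r_i,s_i$ be the first components of

$$
V_{2i,2i},\quad V_{2i+1,2i+1},\quad V_{2i,2i+1},\quad V_{2i,2i-1},\quad V_{2i,2i+3},\quad V_{2i,2i-3}.
$$

This agrees with the earlier definition of $\phi$. Let $\kappa_i,\mu_i$ be the values of $c_1,c_{-3}$ at $P_{2i}$. Then the values of $(a_1,a_{-1},a_3,a_{-3})$ and $(c_1,c_{-3})$ are

$$
\begin{aligned}
&(p_i,q_i,r_i,s_i)-\phi_i,&&(\kappa_i,\mu_i)&&\text{at }P_{2i},\\
&(p_i,q_{i+1},r_{i-1},s_{i+2})-\psi_i,&&(\kappa_i,\mu_{i+2})&&\text{at }P_{2i+1},
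\end{aligned}
$$

where the scalar is subtracted from each entry.

At the two ends of $P_nP_{n+2}$, the sums of $a_{\pm2}$ and the vertex value of $v_1$ agree. The values $b_{\pm2}$ also agree, and the values $c_{\pm2}$ are opposite. For the edges $P_{2i}P_{2i+2}$, (5.3) therefore gives

$$
S(3r+q)\equiv S^2(4q+s-p+\mu-\kappa),\tag{5.4}
$$
$$
S(2p+q+r-2\phi)\equiv S^2(p+2q+s-2\phi),\tag{5.5}
$$
$$
\phi+r-p+\kappa\equiv S(\phi+q-p-\kappa).\tag{5.6}
$$

The extra factor $S$ in (5.4) and (5.5) omits the edge $P_0P_2$. The edges $P_{2i+1}P_{2i+3}$ give

$$
3r+S^2q\equiv4Sq+S^2s-p+S^2\mu-\kappa,\tag{5.7}
$$
$$
2Sp+S^2q+r-2S\psi\equiv p+2Sq+S^2s-2\psi,\tag{5.8}
$$
$$
S\psi+r-Sp+S\kappa\equiv\psi+Sq-p-\kappa.\tag{5.9}
$$

Put $Z=S^2$. Rows 1 and 2, used at the two ends of the vertical edges, give

$$
4Zs\equiv12p+(Z-9)\phi,\qquad4Zs\equiv12Zp+(1-9Z)\psi.\tag{5.10}
$$

*Step 4: elimination.* Write $\sigma\approx\sigma'$ if $(S-1)(\sigma-\sigma')\equiv0$. Subtracting (5.9) from (5.6) gives

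$$
\phi+\psi\approx2p.\tag{5.11}
$$

Subtract (5.7) from (5.4), and $S$ times (5.8) from (5.5). With (5.11) this gives

$$
3r-5Sq+(1+S)(p+\kappa)\approx0,\qquad S(1+S)q\approx S(p+Ss).\tag{5.12}
$$

Eliminating $(1+S)\kappa$ between (5.9) and the first relation in (5.12), we get $2r\approx4Sq-2Sp+(S-1)\psi$. Substitution in (5.8) yields

$$
2Z(q-s)\approx(S-1)(3\psi-2p).
$$

Apply $1+S$ and use the second relation in (5.12). The result is

$$
2Z(p-s)\approx(Z-1)(3\psi-2p).
$$

By the second relation in (5.10), this becomes $(3Z+5)\psi\approx4(Z+1)p$. Insert (5.11) here and in the difference of the two relations (5.10). We obtain

$$
(Z+3)\psi\approx2(Z+1)\phi,\qquad(3Z+5)\psi\approx(5Z+3)\phi.
$$

Since
$$2(Z+1)(3Z+5)-(Z+3)(5Z+3)=(Z-1)^2,$$
it follows that $(Z-1)^2\phi\approx0$. Hence $(Z-1)^3\phi\equiv0$. □

## 6. LOWER BOUNDS

Throughout this section the discretization is one of (E1)–(E3). We denote the bottom wall $\{z=0\}$ of $\Omega$ by $\Gamma$. The first result concerns the velocity space alone.

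**Theorem 6.1.** *Let $w\in H^1(\Omega)^d$ satisfy $U:=\int_\Gamma w_1\ne0$. There are $c,t_0>0$, depending on $w$, such that for $h\le t_0$, $0<t\le t_0$ and every $v_h\in X_h$,*

$$
\|w-v_h\|^2\ge ch,\tag{6.1}
$$

$$
\|w-v_h\|^2+t^{2k+2}h^{-2k}\|\operatorname{div}v_h\|^2\ge ct.\tag{6.2}
$$

*Proof.* Each of the $N^{d-1}$ columns of $\Omega$ is the image of $K$ under a mesh-preserving map $F(\hat x)=b+hQ\hat x$, with $Q=\operatorname{diag}(\pm1,\dots,\pm1,1)$. For a field $v$ on $\Omega$, define a field on $K$ by

$$
\bar v=h^{d-1}\sum_FQ_{11}\,Q\,(v\circ F).
$$

Its first component is the mean of the functions $v_1\circ F$. Jensen's inequality and scaling give

$$
\|\bar v\|_{L^2(K)}^2\le h^{-1}\|v\|^2,\quad\|\nabla\bar v\|_{L^2(K)}^2\le h\|\nabla v\|^2,\quad\|\operatorname{div}\bar v\|_{L^2(K)}^2\le h\|\operatorname{div}v\|^2.\tag{6.3}
$$

We check that $\bar v_h\in Y$. If two columns share a face normal to the $x$-axis, their contributions to components $2,\dots,d$ cancel on that face. If they share a face normal to the $y$-axis, their contributions to the second component cancel. Faces on $\partial\Omega$ contribute zero. This proves (5.1).

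Put $g_j=\bar v_{h,1}(0,j)-U$. The no-slip condition gives $g_0=-U$. Let $1\le J\le N-R$. The function $\bar w_1-U$ has mean zero on the bottom of $K$. By the Poincaré inequality, its $L^2$ norm over $K\cap\{z<J+2\}$ is at most $CJ\|\nabla\bar w\|_{L^2(K)}$. Equivalence of norms on each element and (6.3) now give

$$
\sum_{j=0}^Jg_j^2\le C\|\bar v_{h,1}-U\|_{L^2(K\cap\{z<J+2\})}^2\le C\big(h^{-1}\|w-v_h\|^2+J^2h\|\nabla w\|^2\big).\tag{6.4}
$$

For $J=1$ and small $h$ this proves (6.1), and hence (6.2) for $t\le h$.

For $h<t\le t_0$, take $L=\lceil t/h\rceil$ and $J=(k+1)L$. If $t_0$ is small, then $J\le N-R$. Lemma 5.2 and (6.3) show that

$$
\sum_{j=0}^J\big|((S-1)^{k+1}g)_j\big|^2\le Ch\|\operatorname{div}v_h\|^2.
$$

Inserting this and (6.4) into Lemma 2.1, we find

$$
U^2\le C\big(t^{-1}\|w-v_h\|^2+t\|\nabla w\|^2+t^{2k+1}h^{-2k}\|\operatorname{div}v_h\|^2\big).
$$

For small $t_0$ the middle term is absorbed on the left, and (6.2) follows. □

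We apply this with $w=u^0$. From now on we assume

$$
f\in H^1(\Omega)^d,\qquad\int_\Gamma u_1^0\ne0,\tag{6.5}
$$

and constants may depend on $f$. By (2.1), the condition excludes only a closed hyperplane of $H^1(\Omega)^d$. An admissible force is
$$f=u^0=(\sin\pi x\cos\pi z,\ -\cos\pi x\sin\pi z),$$
with a zero middle component inserted if $d=3$.

**Theorem 6.2.** *Assume (6.5). Let $\xi\ge0$ in cases (E2) and (E3), and $\xi\ge h^{6/5}$ in case (E1). There are $c_0,h_0>0$, independent of $\xi$, such that for $h\le h_0$ and $0<\nu\le c_0\delta^2$,*

$$
c\,\delta^{1/2}\le\|u-u_h\|\le\|u-u_h\|_X\le C\delta^{1/2}.
$$

*The upper bound holds for all $\nu\in(0,1]$.*

*Proof.* For $l=2$, the second term in the bracket in (4.1) is at most $h$. In case (E1) it is at most $h^{2/5}$, while $\delta\ge h^{4/5}$. This proves the upper bound.

If $\delta=h$, then (6.1) gives $\|u^0-u_h\|^2\ge c\delta$. Otherwise $\delta^{2k+2}\le\xi h^{2k}$. In that case use (6.2) with $t=\theta\delta$, $0<\theta\le t_0$, together with the upper bound:

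$$
c\,\theta\delta\le\|u^0-u_h\|^2+\theta^{2k+2}\xi\|\operatorname{div}u_h\|^2\le\|u^0-u_h\|^2+C\theta^{2k+2}\delta.
$$

A small fixed $\theta$ again gives $\|u^0-u_h\|^2\ge c\delta$. Finally, $\|u-u^0\|\le Cc_0^{1/4}\delta^{1/2}$ by Lemma 3.2, and we take $c_0$ small. □

**Corollary 2.** *Assume (6.5) and let $h$ be sufficiently small.*

- *In case (E1) with fixed $\xi>0$, we have $\sup_{0<\nu\le1}\|u-u_h\|\simeq h^{1/4}$.*
- *In cases (E2) and (E3), this supremum is $\simeq h^{1/2}$ for $\xi=0$ and $\simeq h^{1/3}$ for fixed $\xi>0$. A choice $\xi=\xi(h)$ retains order $1/2$ if and only if $\xi=O(h^2)$.*
- *In all three cases, if $\nu\le c\,h^{2k/(k+1)}$, then*
$$
\inf_{v_h\in X_h}\big(\|u-v_h\|+\|\operatorname{div}(u-v_h)\|\big)\ge c\,h^{k/(2k+2)}.
$$

The first two statements are instances of Theorem 6.2. The third follows from (6.2) with $t=h^{k/(k+1)}$ and Lemma 3.2. It shows that, in the norm of (1.2), the first bound of Corollary 1 cannot be improved on these meshes by any method whose velocity lies in $X_h$.

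*Remark 1.* The loss also occurs when the mesh resolves the physical boundary layer. Consider (E2) or (E3) with $\xi=0$ and $\nu\ge h^2$. In (4.4), take for $z_h$ the projection of $u$ itself. Since $\|u\|_2\le C\nu^{-3/4}$, we get $\|u-u_h\|_X\le Ch\nu^{-1/4}$. Now let $\nu=c_0h^{4/3}$, so that the layer width $\nu^{1/2}$ is much larger than $h$. The $L^2$ error is then $O(h^{2/3})$ for $\xi=0$, but at least $c\,h^{1/3}$ for $\xi=1$.

With piecewise constant pressures, a small $\xi$ does not restore order $1/2$ in the energy norm.

**Theorem 6.3.** *In case (E1), assume (6.5) and $\nabla p^0\ne0$. For sufficiently small $h$ and all $\xi\ge0$,*

$$
\sup_{0<\nu\le1}\|u-u_h\|_X\simeq\delta^{1/2}+\frac h{h+\xi^{1/2}}.
$$

*The infimum of this quantity over $\xi$ has order $h^{2/5}$, which is attained for $\xi\simeq h^{6/5}$.*

*Proof.* The upper bound is (4.1). Theorem 6.1, with $t=t_0\delta$ and $t_0\le1$, gives $\|u^0-u_h\|^2+\xi\|\operatorname{div}u_h\|^2\ge c\delta$. Letting $\nu\downarrow0$ shows that the supremum is at least $c\delta^{1/2}$.

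For an interior edge $e$ of the pressure mesh, let $\tau_e$ be a unit tangent and $\varphi_e$ the fine hat function at its midpoint. Put

$$
\gamma_e=\frac{\int\varphi_e\,\tau_e\cdot\nabla p^0}{\int\varphi_e},\qquad v_h=\sum_e\gamma_e\varphi_e\tau_e,\qquad\Lambda^2=\sum_e\gamma_e^2\int\varphi_e=(\nabla p^0,v_h).
$$

The normal component of $v_h$ vanishes on all edges of the pressure mesh, so $v_h\in V_h$. Every pressure triangle has at least two interior edges. The local Poincaré inequality therefore gives $\|\nabla p^0\|\le C(\Lambda+h\|p^0\|_2)$, and so $\Lambda\ge c$ for small $h$.

Let $\nu\le h^2$. Then $\|v_h\|\le C\Lambda$ and $\|v_h\|_X\le C(1+\xi^{1/2}/h)\Lambda$. By Lemma 3.2, for small $h$,

$$
a(u-u_h,v_h)=(\nabla p,v_h)\ge\Lambda^2-Ch^{1/2}\Lambda\ge\Lambda^2/2.
$$

Hence $\|u-u_h\|_X\ge ch/(h+\xi^{1/2})$. The last assertion follows by balancing $(\xi h^2)^{1/8}$ against $h\xi^{-1/2}$. □

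We now show that the error is not confined to the wall.

**Theorem 6.4.** *Fix $\xi>0$ and an open ball $B\subset\Omega$. There exist $f\in C_0^\infty(B)^d$ satisfying (6.5). For every such $f$, sufficiently small $h$, and $0<\nu\le c_0\delta^2$,*

$$
\|u-u_h\|_{L^2(B)}\ge c\,h^{k/(k+1)},\qquad\|p-p_h\|_{L^2(B)}\ge c\,h^{k/(k+1)}.
$$

*Proof.* Let $\omega(x,z)$ be the bounded harmonic function in the unit square with boundary value $1$ on the bottom and $0$ on the other sides. For $d=2$ write $u^0=(\partial_z\Psi,-\partial_x\Psi)$, where $\Psi\in H_0^1(\Omega)$ and $\Delta\Psi=\partial_zf_1-\partial_xf_2$. For compactly supported smooth $f$, Green's formula gives

$$
\int_\Gamma u_1^0=-\int_\Omega\omega\,\Delta\Psi=\int_\Omega(f_1\partial_z\omega-f_d\,\partial_x\omega).
$$

For $d=3$, integrating the Helmholtz decomposition over $y$ shows that the first and last expressions are again equal. Choose $0\le\chi\in C_0^\infty(B)$, $\chi\ne0$, and take $f_1=\chi\partial_z\omega$, $f_d=-\chi\partial_x\omega$, with $f_2=0$ if $d=3$. Since $\omega$ is analytic and not constant, (6.5) holds.

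Put $e=u-u_h$. Here $\delta\simeq h^{k/(k+1)}$, and $\|e\|_X^2\simeq\delta$ by Theorem 6.2. Test the continuous equation with $u$ and with $u_h$, and the discrete equation with $u_h$. This gives

$$
(f,e)=\|e\|_X^2-2(\operatorname{div}u_h,p).
$$

Since $u_h\in V_h$, (4.3) bounds the last term by $Ch\delta^{1/2}=o(\delta)$. Thus $(f,e)\ge c\delta$, which proves the velocity bound.

Let $v_h$ be the nodal interpolant of $f$. For small $h$ it is supported in $B$. Choose $q_h\in M_h$ with $\|\operatorname{div}v_h-q_h\|\le Ch$. The error equation gives

$$
(\operatorname{div}v_h,p_h-p)=(e,f)+(e,v_h-f)+\nu(\nabla e,\nabla v_h)-\xi(\operatorname{div}u_h,\operatorname{div}v_h-q_h).
$$

The last three terms are bounded by $C(h+\nu^{1/2})\delta^{1/2}=o(\delta)$. Since $\|\operatorname{div}v_h\|\le C$, the pressure bound follows. □

*Remark 2.* The lower bounds do not hold on all meshes. On a uniform grid of squares, the $Q_2$ velocity space contains the curls of compactly supported $C^1$ biquadratic splines. In the proof of Theorem 4.1, take $w=w_t$ with $t$ a large fixed multiple of $h$, and let $z_h$ be the curl of a spline quasi-interpolant of its stream function. Then $\operatorname{div}z_h=0$, and (4.1) holds with $h$ in place of $\delta$.

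## CONCLUDING REMARKS

For the *continuous problem*, a fixed $\xi>0$ gives uniform stability [12], but a fixed force in general produces a boundary layer, and the right-hand side of (1.2) is then unbounded as $\nu\downarrow0$.

For the *finite element discretization* with P1isoP2/P0, the uniform counterpart of (1.2) has right-hand side $Ch^{1/4}\|f\|_1$. This exponent cannot be raised on general quasi-uniform meshes, even for analytic $f$. For the Taylor–Hood families (E2) and (E3), a fixed $\xi>0$ lowers the uniform $L^2$ order of the velocity from $1/2$ to $1/3$. We have not determined whether Theorem 4.1 is sharp for $P_2/P_1$ on triangles or for velocities of higher degree.

## REFERENCES

1. AMROUCHE, C., BERNARDI, C., DAUGE, M., AND GIRAULT, V. Vector potentials in three-dimensional non-smooth domains, *Math. Methods Appl. Sci.*, 21 (1998), pp. 823–864.
2. BABUŠKA, I., AND SURI, M. Locking effects in the finite element approximation of elasticity problems, *Numer. Math.*, 62 (1992), pp. 439–463.
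3. DAUGE, M. Stationary Stokes and Navier–Stokes systems on two- or three-dimensional domains with corners. Part I, *SIAM J. Math. Anal.*, 20 (1989), pp. 74–97.
4. ERICKSON, J. Nice point sets can have nasty Delaunay triangulations, *Discrete Comput. Geom.*, 30 (2003), pp. 109–132.
5. DE FRUTOS, J., GARCÍA-ARCHILLA, B., JOHN, V., AND NOVO, J. Analysis of the grad-div stabilization for the time-dependent Navier–Stokes equations with inf-sup stable finite elements, *Adv. Comput. Math.*, 44 (2018), pp. 195–225.
6. GIRAULT, V., AND RAVIART, P.-A. *Finite element methods for Navier–Stokes equations*, Springer, Berlin, 1986.
7. GJERDE, I.G., AND SCOTT, L.R. Verification and validation of cylinder drag: pressure and stress approximations on curved boundaries, arXiv:2306.12362 (2023).
8. HUANG, X., AND ZHAO, X. Weakly symmetric and traceless tangential-normal tensor finite elements: application to the Brinkman equations, arXiv:2609.10331 (2026).
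9. JENKINS, E.W., JOHN, V., LINKE, A., AND REBHOLZ, L.G. On the parameter choice in grad-div stabilization for the Stokes equations, *Adv. Comput. Math.*, 40 (2014), pp. 491–516.
10. KELLOGG, R.B., AND OSBORN, J.E. A regularity result for the Stokes problem in a convex polygon, *J. Funct. Anal.*, 21 (1976), pp. 397–431.
11. MARDAL, K.-A., TAI, X.-C., AND WINTHER, R. A robust finite element method for Darcy–Stokes flow, *SIAM J. Numer. Anal.*, 40 (2002), pp. 1605–1631.
12. OLSHANSKII, M.A., AND REUSKEN, A. Grad-div stabilization for Stokes equations, *Math. Comp.*, 73 (2004), pp. 1699–1718.
13. SAVARÉ, G. Regularity results for elliptic equations in Lipschitz domains, *J. Funct. Anal.*, 152 (1998), pp. 176–201.
14. STENBERG, R. Error analysis of some finite element methods for the Stokes problem, *Math. Comp.*, 54 (1990), pp. 495–508.
15. TAI, X.-C., AND WINTHER, R. A discrete de Rham complex with enhanced smoothness, *Calcolo*, 43 (2006), pp. 287–306.
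16. VERFÜRTH, R. Error estimates for a mixed finite element approximation of the Stokes equations, *RAIRO Anal. Numér.*, 18 (1984), pp. 175–182.
17. XIE, X., XU, J., AND XUE, G. Uniformly-stable finite element methods for Darcy–Stokes–Brinkman models, *J. Comput. Math.*, 26 (2008), pp. 437–455.
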